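# The number of sources identifiable from derivatives of the characteristic function on a finite grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of $N$ independent sources on $P$ sensors can be identified by jointly decomposing derivatives of its second characteristic function, taken at $K$ grid points and possibly of several orders. Counting equations bounds $N$. We prove that this count is exact, with at most finitely many exceptions, for generic mixtures and orders at least three, provided that $K\ge4$ or that a single order is used. There is no exception when $K\ge3$ and $N\ge36P^3$. In these ranges, the largest number of uniquely identifiable sources follows to within one. The single-order case solves Terracini's problem on simultaneous Waring decompositions in degrees at least three, up to finitely many cases. The main tool is a collision of columns that shares the equations of one source among several tensors in prescribed amounts.

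*Keywords:* Blind identification; Under-determined mixtures; Characteristic function; Simultaneous tensor decomposition; Secant varieties

## 1. Introduction

This paper deals with linear mixtures of $N$ independent sources received on $P$ sensors, where $N$ may be much larger than $P$. Extending an idea of Taleb [2], Comon and Rajih [1] identify such mixtures from derivatives of the second characteristic function (c.f.) on a grid of $K$ points. For two sensors, they obtain the necessary conditions $K\ge N$, $3K\ge N$ and $6K\ge N$ when one, two or three consecutive orders are used. For more sensors, they obtain the sufficient condition $N\le 3P-3$ with third derivatives on a large grid. This leaves a basic question open: how many sources do a given grid and a given set of orders determine?

The derivatives are symmetric tensors that share their rank-one terms. For a single order $d$, the question is therefore the simultaneous Waring problem of Terracini [3,6]. Equivalently, it asks for the secant dimensions of $\mathbb P^{K-1}\times\mathbb P^{P-1}$ embedded in bidegree $(1,d)$. The case $K=1$ is the Alexander–Hirschowitz theorem [4]; see [16] for its use in blind identification. The case $K=2$ was completed in [5].

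For general $K$ and $d\ge3$, Bernardi, Carlini and Catalisano [7] proved the expected dimension outside a window of $K-1$ values of $N$ around the threshold. The general method of [9] also leaves a window, and the exact result of [10] needs degree at least three in every factor. A conjecture of Abo and Brambilla [8] predicts that, for $K\ge2$ and $d\ge3$, the only defects are the elementary "unbalanced" ones and that of two ternary cubics. For different orders, see [12] when $P=2$ and [11] for particular higher-dimensional cases.

We close the window in all but finitely many cases, for all $K$, $P$ and $d\ge3$ at once. We do the same for an arbitrary set of orders $d\ge3$ when $K\ge4$. The finite set of exceptions is not determined.

The difficulty is one of divisibility. Each column has $P-1$ unknowns, and distributing whole columns among the tensors wastes up to $P-2$ equations per tensor. Section 3 recovers all of them by letting columns collide at graded speeds. Collisions have been used before for secant varieties [13]; what is specific here is their use to split the equations of one column between tensors. Section 4 treats the remaining low orders with the differential Horace method of [4,17]. Section 5 draws the consequences for identification.

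## 2. Assumptions and notation

Let $\boldsymbol x=\sum_{i=1}^N a_is_i$, where $a_i\in\mathbb R^P$, $P\ge2$, and the sources $s_i$ are independent. The second c.f. of $\boldsymbol x$ is $\Psi(u)=\sum_i\psi_i(a_i^{\mathsf T}u)$. Its derivative of order $d$ at the grid point $u_k$ is

$$T_{d,k}=\sum_{i=1}^N\lambda_{i,d,k}\,a_i^{\otimes d},\qquad \lambda_{i,d,k}=\psi_i^{(d)}(a_i^{\mathsf T}u_k).\tag{1}$$

We make the following hypotheses.

- **H1.** The data are the tensors (1) for $1\le k\le K$ and $d\in D$, where $D$ is a finite nonempty set of integers $d\ge3$.
- **H2.** The sources are symmetric, so that these tensors are real.
- **H3.** The columns $a_i$ and the unknown weights $\lambda_{i,d,k}$ are generic.

Without H2, real and imaginary parts count as separate tensors, and $K$ is replaced by $2K$. Remark 8 shows that actual sources realize H3. Ranks are computed over $\mathbb C$. Put

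$$n=P-1,\qquad C_d=\binom{n+d}{d},\qquad v_d=\max(C_d-N,0),\qquad E(N)=\min(K,N)\sum_{d\in D}v_d .$$

Index the tensors by a single letter $j$, with orders $d_j$, and write $C_j,v_j$ for $C_{d_j},v_{d_j}$. Regard the columns as points of $\mathbb P^n$. The annihilator of the image of the differential of (1) consists of the tuples of forms $F_j$, of degrees $d_j$, that satisfy at every point $a_i$

$$F_j(a_i)=0\ \text{ for all } j,\qquad \sum_j\lambda_{ij}\nabla F_j(a_i)=0.\tag{2}$$

We call the first conditions the *values* at $a_i$. By Euler's identity, the second equation adds $n$ conditions, called the *rows* of $a_i$. They may be written in any affine chart, at the cost of rescaling the weights.

Let $\rho$ be the generic rank of the $nN$ rows on the space of tuples satisfying all the values. The set of data (1) has dimension $\sum_j\min(N,C_j)+\rho$. The column directions compatible with generic data form a family of dimension $nN-\rho$.

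The forms of degree $d$ through the $N$ points make up a space of dimension $v_d$. At most $N$ of their weight vectors $(\lambda_{ij})_i$ are independent. Hence $\rho\le\min\{nN,E(N)\}$, and replacing $K$ by $\min(K,N)$ does not change $\rho$.

**Theorem 1.** *There is an absolute constant $N_0$ such that, under H1–H3,*

$$\rho=\min\{(P-1)N,\ E(N)\}\tag{3}$$

*in each of the following cases:*

- (a) $P=2$;
- (b) $K\ge3$ *and* $N\ge36P^3$;
- (c) $|D|=1$, $K\ge2P$ *and* $N\ge15P^2$;
- (d) $N\ge N_0$, *and either $K\ge4$ or $|D|=1$.*

Forms with $v_j=0$ play no role and are discarded. By semicontinuity, a lower bound on the rank of (2) may be proved at special points and weights, or in a limit. Also, if $\rho=nN$ for $N$ points, the same holds for fewer points.

We use two facts throughout. First, general simple points impose independent conditions on any space of forms until that space is exhausted. Second, call the $P$ conditions $\nabla F(a)=0$ a *double point*. The Alexander–Hirschowitz theorem [4] implies:

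**(AH)** If $d\ge3$ and $Pk\le C_d$, then $k$ general double points impose independent conditions on forms of degree $d$, except for $(P,d,k)=(3,4,5)$, $(5,3,7)$, $(5,4,14)$. In these three cases $Pk=C_d$.

Say that form $j$ *owns* $a_i$ if $\lambda_{ij}=1$ and the other weights at $a_i$ vanish. The point is then double for $F_j$ and simple for the other forms. The next lemma is the elementary estimate; compare [7].

**Lemma 2.** *If $K\ge2$, or $N>14$, or $P=2$, then $\rho\ge n\min\{N,\sum_j\lfloor v_j/n\rfloor\}$.*

**Proof.** Let form $j$ own $k_j\le\lfloor v_j/n\rfloor$ points, using as many points as possible. It is subject to $N+nk_j\le C_j$ conditions. These are independent by (AH), unless $k_j=N$ in an exceptional case. If $K\ge2$, avoid that case by giving one point to another form of the same degree. □

This proves Theorem 1(a). For $|D|=1$ and $K\le2$, part (d) follows from [4,5], which give the expected dimension whenever $d\ge3$ and $N>14$. In the rest of the proof we may therefore assume

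$$n\ge2,\qquad 2\le K\le N,\qquad \sum_j\lfloor v_j/n\rfloor<N.\tag{4}$$

In particular, $\lfloor v_j/n\rfloor<N/K$ for every $j$. Choose integers $w_j$ such that

$$n\lfloor v_j/n\rfloor\le w_j\le v_j,\qquad \sum_jw_j=\min\Big\{nN,\sum_jv_j\Big\}.$$

It remains to show that $\rho\ge\sum_jw_j$.

## 3. Colliding columns: a solution for arbitrary orders

### 3.1. Description of the construction

Choose a system of homogeneous coordinates, called a *frame*, and let $y_1,\dots,y_n$ be the associated affine coordinates. A *cluster* consists of the $P$ points

$$b=0,\qquad c_k=t^{3k}e_k\quad(1\le k\le n),$$

where $t\to0$. Fix integers $0=l_0<l_1<\dots<l_{s+1}\le n$, with $s\ge1$. Fix distinct forms $G_0,\dots,G_s$ among the $F_j$, called the *participants*.

We call $G_0$ the *visitor* and the others the *residents*. Resident $G_h$ owns $c_{l_h}$, its *anchor*. Participants own no other point of the cluster. At $b$, give $G_h$ the weight $t^{-h}$, and give all other forms weight zero.

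For a form $F$, write $F[0]$, $F[k]$ and $F[kl]$ for its coefficients of $1$, $y_k$ and $y_ky_l$.

**Lemma 3.** *Consider the values of the participants on the cluster, the rows of the anchors, and the first $l_{s+1}$ rows of $b$. After row operations, these conditions converge to independent conditions, each involving a single form. The rows $l_h<k\le l_{h+1}$ of $b$ go to $G_h$. The visitor receives at most $2n$ conditions in all, and each resident at most $3n$.*

**Proof.** Modulo the values,

$$F[k]=-t^{3k}F[kk]+O(t^{6k}).\tag{5}$$

The values themselves converge, after row operations, to $F[0],F[1],\dots,F[n]$. If $F$ owns $c_l$, then modulo its values and the rows of $c_l$ we also have

$$F[k]=-t^{3l}F[kl]+O(t^{6l})\quad(k\ne l),\qquad F[l]=O(t^{6l}).\tag{6}$$

Subtract (5) from (6) and rescale. The $n$ rows of the anchor then converge to $F[kk]$ for $k\le l$, and to $F[kl]$ for $k>l$.

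Now let $l_h<k\le l_{h+1}$. Row $k$ of $b$ is $\sum_gt^{-g}G_g[k]$. By (5), the term $g=h$ has leading part $-t^{3k-h}G_h[kk]$, and the terms $g<h$ are of higher order.

If $g>h$ and $l_g>k$, then by (6) the term is $O(t^{3l_g-g})$. This is of higher order, because

$$3(l_g-k)\ge3\max(1,g-h-1)>g-h.$$

The remaining possibility is $g=h+1$ and $l_g=k$. The term is then $O(t^{6k-h-1})$, again of higher order.

The rescaled row therefore converges to $G_h[kk]$. For each participant, the limits obtained are distinct coefficients, so they are independent. There are $P+l_1\le2n$ of them for the visitor, and $P+n+l_{h+1}-l_h\le3n$ for a resident. □

Consider now a group of forms, and give the other forms weight zero on the points whose rows it uses. An *allocation* gives $w_j$ rows to each form $j$ of the group by means of:

- owned points;
- disjoint clusters;
- at most one *incomplete* point, at which a single form has nonzero weight and only some rows are kept.

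The remaining points are *idle*: their values are imposed, but their rows are ignored. In each cluster, the points $c_k$ that are not anchors are either all idle, or all owned by one non-participant, the *host*.

Let $\mu$ be the number of clusters and incomplete points. Let $\gamma_j$ be the total number of conditions received by form $j$ in the clusters that it hosts or takes part in.

**Lemma 4.** *Assume (4). Suppose an allocation satisfies, for every form $j$ of the group,*

$$3P\gamma_j\le N,\qquad P(\mu+\gamma_j)\le N/2.\tag{7}$$

*Then the values and allocated rows of the group are generically independent.*

**Proof.** Choose the frames, and the points outside clusters, with algebraically independent coordinates. Let $t\to0$. By Lemma 3, the limit splits into one system for each form. Fix $j$.

In the clusters hosted by $j$, its conditions are simple and double points. For general $t$ these points are general. There are at most $\gamma_j$ of them, so the conditions are independent by (AH). Their span has a limit $B$ of the same dimension in the Grassmannian. This limit depends only on the frames of the hosted clusters.

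Each cluster in which $j$ takes part contributes a general $GL_P$-translate of a fixed space of dimension at most $3n$. Since $3n\gamma_j<C_j$, Lemma A.1 in the Appendix shows that these spaces and $B$ have a direct sum, of dimension $\gamma_j$.

Every other cluster contributes one general double point, the limit of its $P$ values. An incomplete point contributes part of a general double point. Form $j$ also owns $k_j\le\lfloor v_j/n\rfloor<N/2$ general points outside the clusters. By (7),

$$P(k_j+\mu+\gamma_j)<(v_j+N/2)+N/2=C_j.$$

By Lemma A.2, all the conditions listed so far are independent. The remaining ones are general simple points. The total is $N+w_j\le C_j$, so these are independent as well. □

### 3.2. Identifiability

**Proof of Theorem 1(b) and (c).** We distinguish three cases according to the orders that have not been discarded.

*Case 1: one order, with $v_j=v<n$.* Let each of the $K\le N$ forms own one point. One double point and $N-1$ general simple points exhaust the space, since $N+n>C_j$. Hence $\rho=Kv$.

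*Case 2: one order, with $n\le v\le N-n^2$.* Here we use only $N\ge15P^2$.

Among any $n$ integers, some nonempty subset has sum divisible by $n$. We can therefore split the forms into groups of at most $n$, so that $\sum w_j$ is divisible by $n$ in every group except possibly the last. Give each group $\lceil\sum w_j/n\rceil\le v$ points of its own. This uses at most $N$ points.

The system (2) is now block diagonal. Independence of each block is an open condition, so each group may be examined with its own specialization of the $N$ points.

Within a group, first let each form own one point, which is possible because $w_j\ge n$. List the rows of the other points of the group consecutively. Give the next $w_j-n$ rows to each form in turn.

A point whose rows go to several forms is made the centre $b$ of a cluster. The first of these forms is the visitor. The others are residents, and each uses its initially owned point as its anchor. A form is a resident at most once, namely where its run of rows starts. It is also a visitor at most once.

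At most $(n-1)^2$ further points are needed to complete the clusters. Take them among the points outside the group, which are idle for it and number at least $n^2$. Then $\mu\le n$ and $\gamma_j\le5n$, so (7) holds.

Under the hypotheses of (c), (4) gives $v<n(N/K+1)<N/2+n\le N-n^2$. Cases 1 and 2 therefore prove (c).

*Case 3: one order with $v>N-n^2$, or several orders.* Assume the hypotheses of (b). If there are several orders, call the $K$ forms of the lowest order *small*. Call all other forms *large*. There are $m\ge K\ge3$ large forms.

We claim that every large form has $v_j\ge6nP$. This is clear for a single order. Otherwise $C_{d-1}>N$ for $d=d_j$, and

$$v_d>C_d-C_{d-1}=\frac{nC_{d-1}}d=\binom{n-1+d}{d}.$$

Thus $v_d>nN/d$ and $v_d>d$. Multiplying gives $v_d^2>nN\ge36n^2P^2$, as claimed.

Treat all forms as one group, and match the small forms with distinct large forms. If a small form has $w_j=nk+r$ with $0\le r<n$, let it own $k$ points. If $r>0$, also make it the visitor of a cluster, with $r$ rows. Its matched large form is the resident and takes the other $n-r$ rows.

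Number the large forms $1,\dots,m$, and distribute their remaining rows consecutively over new points. A point shared by forms $j-1$ and $j$ becomes the centre of a cluster with visitor $j-1$ and resident $j$. In all, $\lceil\sum w_j/n\rceil\le N$ points are used.

Let form $j+1$, taken modulo $m$, host the clusters in which $j$ is resident. There are at most two of them. Since $m\ge3$, the host is not a participant. Each large form owns at least $6P-3$ whole points. Among these we choose its anchors, at most two, and its hosted points, at most $2(n-1)$.

By (4), $6Pm<N$. Each cluster or incomplete point contains the last row of some form, so $\mu\le2m<N/(3P)$. A form is a resident at most twice, a visitor at most once, and a host at most twice. Hence $\gamma_j\le8n+2P^2$, and $P\gamma_j<4P^3\le N/9$. So (7) holds, and (b) follows. □

## 4. Orders three and four: a solution by hyperplane sections

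### 4.1. Description of the construction

In this section there are $K$ forms of a single degree $d$, collected in a vector $F$. Put

$$\sigma=KC_d-(n+K)N,\qquad \sigma_+=\max(\sigma,0),\qquad Q=C_{d-1}.$$

We must show that the solution space of (2) has dimension $\sigma_+$. Let $H$ be a hyperplane. Write $N=N'+M$, and put

$$\sigma'=K\binom{n-1+d}{d}-(n-1+K)N',\qquad e=\sigma'-\sigma_+ .$$

Pascal's identity gives

$$KQ=(n+K)M+N'+\sigma-\sigma'.\tag{8}$$

The next lemma is the differential Horace method [4,17], written for our system.

**Lemma 5.** *Suppose that $0\le e\le M$ and that, for general weights:*

- **C1.** *$N'$ general points of $H$ impose independent conditions (2) on forms of degree $d$ on $H$.*
- **C2.** *$e$ general points of $H$ and $M-e$ general points of $\mathbb P^n$ impose independent conditions (2) in degree $d-1$.*
- **C3.** *$M-e$ general points leave no nonzero solution of (2) in degree $d-2$.*

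*Then, for $N$ general points, the solution space in degree $d$ has dimension $\sigma_+$.*

**Proof.** Use affine coordinates $(x,y)$ with $H=\{x=0\}$, and write $F=t^3f(y)+xG(x,y)$. Place $N'$ points on $H$, place $e$ points on $\{x=t^2\}$, and leave the others general. Let $t\to0$.

- A point of $H$ gives $f=0$, $\lambda\cdot\nabla_yf=0$ and $\lambda\cdot G=0$.
- A general point gives conditions (2) on $G$.
- A point $(t^2,y)$ gives $G=0$ and $\lambda\cdot\nabla_yG=0$ at $(0,y)$. Its last row is $\lambda\cdot(G+t^2\partial_xG)$. Subtracting $t^{-2}\lambda\cdot F$ and dividing by $-t$ gives $\lambda\cdot f(y)=0$ in the limit.

The limit thus splits into a system for $f$ and a system for $G$. By C1, the $N'$ points leave $\sigma'$ dimensions for $f$. The $e$ general conditions $\lambda\cdot f(y)=0$ reduce this to $\sigma_+$.

By C2 and (8), the $M$ points leave $KQ-(n+K)M+e\le N'$ dimensions for $G$. By C3, no nonzero solution vanishes on $H$. The $N'$ general conditions $\lambda\cdot G=0$ on $H$ therefore force $G=0$. □

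### 4.2. Identifiability

**Lemma 6.** *For all sufficiently large $P$, the solution space of (2) has dimension $\sigma_+$ whenever $d\in\{3,4\}$ and $3\le K<2P$.*

**Proof.** First let $K=d=3$. Then $\sigma=0$ at $N=\binom{n+2}2$, and it suffices to treat this value. We use induction on $n$; Lemma 2 gives the case $n=1$. Take $M=n+1$, so that $\sigma'=e=0$.

Write a vector of quadrics as $\sum_{\alpha\le\beta}g_{\alpha\beta}X_\alpha X_\beta$, with the convention $g_{\beta\alpha}=g_{\alpha\beta}$. At the coordinate point of index $\alpha$, conditions (2) read

$$g_{\alpha\alpha}=0,\qquad \lambda_\alpha\cdot g_{\alpha\beta}=0\quad(\beta\ne\alpha).\tag{9}$$

These are independent when the $\lambda_\alpha$ are pairwise independent, which gives C2. For linear forms, (2) at $a_i$ forces $\lambda_i\cdot F=0$ identically. So, when $d=3$, C3 holds as soon as $M-e\ge K$. This settles $K=d=3$.

In the other cases, Lemma 2 applies if $\sigma\ge Kn$. If $\sigma\le-(n+K)$, we may remove points. So suppose that $-(n+K)<\sigma<Kn$. Choose $N'$ so that

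$$Kn/100\le e<Kn/100+n+K.\tag{10}$$

We shall verify C2 and C3 for large $n$, uniformly for $K\le2n+O(1)$. This suffices. Indeed, C1 is the same assertion in dimension $n-1$, with $\sigma'\ge\sigma_++Kn/100$, so after at most $100$ steps Lemma 2 applies.

Put $z=1+K/n$, so that $1\le z\le3+o(1)$. Since $\sigma$ and $\sigma'$ are $O(Kn)$, we have uniformly

$$N'\sim\frac{KQ}{dz},\qquad nM\sim\frac{KQ}{z}\Big(1-\frac1{dz}\Big).$$

With (8), this gives for large $n$

$$Q-M\ge\Big(1+\frac1d\Big)\frac{nM}K.\tag{11}$$

*Order $d=4$.* Here $M\ge Kn^2/25$. Share the $M$ points evenly among the $K$ forms, separately for those on $H$ and those off $H$. Each form owns $k\le M/K+2$ points. By (10), at most $n$ of them lie on $H$, and at least $n+1$ lie off $H$.

No nonzero quadric is singular at $n+1$ general points, which gives C3.

The points owned by one cubic are general, because any $n$ points lie on a hyperplane. By (11), $M+nk<Q$, so (AH) applies to them. No nonzero cubic singular at these points contains $H$, by the same fact about quadrics. Hence the remaining simple points, on $H$ or not, impose independent conditions. This gives C2.

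*Order $d=3$, with $K\ge4$.* Here

$$Kn/7\le M\le(1/3+o(1))Kn,$$

and $M\sim Kn/3$ when $K\le10$. Treating $K\le10$ and $K>10$ separately, (10) gives $M-e\ge K$. Thus C3 holds.

For C2, arrange the quadrics in $\lfloor K/2\rfloor$ pairs. Share the $M$ points evenly among the pairs, with weights supported on the corresponding pair. Each pair receives $k\le\frac52M/K+1\le n$ points. These are linearly independent, so they may be taken as coordinate points.

By (9), they impose independent conditions on the pair. The solution space is defined by

$$g_{\alpha\beta}=0\quad(\alpha,\beta\le k),\qquad \lambda_\alpha\cdot g_{\alpha\beta}=0\quad(\alpha\le k<\beta).$$

Let $\lfloor k/2\rfloor$ of the $\lambda_\alpha$ tend to $(1,0)$, and the others to $(0,1)$. The solution space tends to a product of two spaces of quadrics. Each has codimension at most

$$\binom{k+1}2+\frac{k+1}2(P-k)=\frac{(k+1)P}2\le\Big(\frac54+o(1)\Big)\frac{nM}K.$$

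By (11) and $nM/K\ge n^2/7$, each has dimension at least $M+P$. The quadrics containing $H$ form a space of dimension only $P$. So the remaining simple points, on $H$ or not, impose independent conditions on each factor. The same holds for an unpaired quadric. This gives C2. □

**Proof of Theorem 1(d).** We may assume (4) and $K\ge3$. By (b), we may also assume $N<36P^3$, so $P$ is large when $N_0$ is large.

By (4), every order satisfies $C_d<N+n(N/K+1)\le PN<36P^4$. Since $C_5\ge P^5/120$, only the orders $3$ and $4$ can occur.

Suppose that one order remains after discarding. If $K<2P$, apply Lemma 6. If $K\ge2P$, then $P^3/6\le C_d<3N/2+n$. Hence $N\ge15P^2$, and (c) applies.

If both orders remain, then $K\ge4$ and $N<C_3$. We have $4(C_4-C_3)=nC_3$. By Lemma 6, four quartics already give rank $nC_3$ for $C_3$ points. They therefore give rank $nN$ for $N$ points. □

## 5. The number of identifiable sources

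The ratio $E(N)/N$ is nonincreasing. Let $N^*$ be the largest $N$ such that

$$\min(K,N)\sum_{d\in D}\max\Big\{\binom{P+d-1}{d}-N,\ 0\Big\}\ \ge\ (P-1)N.\tag{12}$$

As usual, mixing matrices are counted up to scaling and permutation of their columns.

**Corollary 7.** *Assume H1–H3.*

- (i) *If $N>N^*$, a continuum of mixing matrices fits the data (1).*
- (ii) *Suppose that one of the conditions (a)–(d) holds with $N^*$ in place of $N$. Then finitely many mixing matrices fit the data when $N=N^*$, and exactly one does when $N<N^*$.*
- (iii) *If $K\ge2$ or $N\ge14$, the mixing matrix is unique whenever $N\le N^*-P+1$.*

**Proof.** Part (i) follows from $\rho\le E(N)<nN$ and the constant rank theorem. Finiteness in (ii) follows from Theorem 1.

For uniqueness, we first check that the rows have full rank for $N+1$ points. In (ii) this holds because $N+1\le N^*$. In (iii) it follows from Lemma 2, since $\lfloor v_d/n\rfloor$ computed at $N+1$ is at least $v_d/n$ computed at $N^*$.

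We now use a theorem of Massarenti and Mella [14]. Let $X$ be an irreducible nondegenerate projective variety with generically finite Gauss map. If its variety of $(N+1)$-term sums has dimension $(N+1)(\dim X+1)-1$, then a general $N$-term sum has a unique decomposition.

Take $X=\{[(\lambda_ja^{\otimes d_j})_j]\}$, keeping the indices $j$ with $C_j>N+1$. This is a smoothly embedded projective bundle over $\mathbb P^n$, and it is not a linear space. Its Gauss map is therefore finite [15]. Full rank for $N+1$ points is exactly the required condition on the dimension. □

**Remark 8.** The ambiguity in (i) occurs among actual mixtures. Suppose the grid points are nonzero and distinct up to sign. Take symmetric compound Poisson sources,

$$\psi_i(\tau)=\sum_h\nu_{ih}\,(\cos\tau y_{ih}-1),\qquad \nu_{ih}>0.$$

For generic $a_i$, the numbers $\tau_k=a_i^{\mathsf T}u_k$ have distinct nonzero moduli. The $K|D|$ functions $y^d\cos(\tau_ky+d\pi/2)$ are then linearly independent. Hence $K|D|$ jump sizes $y_{ih}$ can be chosen so that $(a,\nu)\mapsto(a,\lambda)$ is a local diffeomorphism. On this family, exploiting the dependence of the weights on the columns cannot raise the bound $N^*$.

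**Corollary 9.** *For $d\ge3$, only finitely many embeddings of $\mathbb P^{K-1}\times\mathbb P^n$ in bidegree $(1,d)$ are both balanced, meaning $K\le C_d-n+1$, and secant defective.*

**Proof.** Formula (3) gives the expected dimension $\min\{(n+K)N,KC_d\}$ unless $C_d-n<N<\min(K,C_d)$. That range is empty in the balanced case. A defect therefore requires $N<N_0$.

It also requires $C_d\le PN$, since otherwise one form can own all the points. Only finitely many pairs $(P,d)$ satisfy $C_d<PN_0$, and each admits finitely many balanced values of $K$. □

The same argument shows that, for $K\ge4$, formula (3) fails for at most finitely many quadruples $(P,N,D,\min(K,N))$.

**Example 10.** With third derivatives alone,

$$N^*=\min\Big\{\Big\lfloor\frac{K}{K+P-1}\binom{P+2}3\Big\rfloor,\ \binom{P+2}3-P+1\Big\}.$$

Corollary 7(ii) applies for every $K$ once $P$ is large enough. Condition (c) makes this explicit for $K\ge2P$ and $P\ge135$. For small arrays we only have (iii). For instance, $P=8$ and $K=16$ give $N^*=83$, and uniqueness up to $76$ sources. The bound in [1], which does not exploit the symmetry of the tensors, is $21$.

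**Example 11.** Fix $P$ and $K\ge3$, and let $d\to\infty$. The single order $d$ identifies asymptotically $KC_d/(K+P-1)$ sources. All orders from $3$ to $d$ together identify asymptotically $C_d$ sources, because $C_{d-i}/C_d\to1$ for each fixed $i$. Joint use of the orders thus gains the factor $1+(P-1)/K$.

## 6. Concluding remarks

For generic mixtures and derivative orders at least three, we have shown that:

- (i) the count (12) is exact outside finitely many cases, when $K\ge4$ or a single order is used;
- (ii) in that range, it gives the largest number of uniquely identifiable sources to within one;
- (iii) the Abo–Brambilla conjecture has at most finitely many balanced counterexamples in bidegrees $(1,d)$, $d\ge3$.

Several questions remain. We have not computed $N_0$ or listed the exceptions. With several orders and $P\ge3$, Theorem 1 does not cover $K\le2$, and it covers $K=3$ only for $N\ge36P^3$. Uniqueness at $N=N^*$ is not decided. Finally, the results concern exact derivatives, and give no algorithm or sample size.

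## Appendix A

Let $\mathcal S_d^*$ be the space of linear conditions on forms of degree $d$. It has dimension $C_d$.

### A.1. General translates

**Lemma A.1.** *If $U,B\subset\mathcal S_d^*$ are subspaces with $\dim U\cdot\dim B<C_d$, then $gU\cap B=0$ for general $g\in GL_P$.*

**Proof.** The unitary group acts irreducibly on $\mathcal S_d^*$. Let $\Pi$ denote orthogonal projection for an invariant inner product. By Schur's lemma, the average of $\operatorname{tr}(\Pi_B\Pi_{gU})$ over this group is $\dim U\dim B/C_d<1$. The trace is at least $1$ whenever $gU\cap B\ne0$. So the intersection is zero for some $g$, and this is a Zariski-open condition. □

### A.2. Double points and a fixed space of conditions

**Lemma A.2.** *Let $d\ge3$, and let $U\subset\mathcal S_d^*$ have dimension $\gamma$. If $P(k+\gamma)<C_d$, then $U$ and $k$ general double points together impose $\gamma+Pk$ independent conditions.*

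**Proof.** By (AH), the spaces of conditions $W_1,\dots,W_{k+\gamma}$ of $k+\gamma$ general double points have a direct sum $W$. Since $\dim(U\cap W)\le\gamma$, the projection of $U\cap W$ onto some $\gamma$ of the summands is injective. The sum of the other $k$ summands then meets $U$ only in zero. □
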